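# Auditing Counterfactual Annotations: Optimal Confidence Intervals for Semi-Offline Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-offline evaluation supplements logged trajectories with an expert's forecasts of counterfactual outcomes. The accuracy of these forecasts is usually unknown. We ask how much confidence they can add when a confidence interval must remain valid however wrong they are. For Markov decision processes with $K$ state-action pairs, $n$ logged trajectories and unknown annotation error $\eta$, we show that the optimal interval length is

$$
\frac1{\sqrt n}+\min\Big\{1,\ \frac{\sqrt{Kk}}{n}\big(\eta+k^{-1/4}\big)\Big\},\qquad k=\min\{n,K\},
$$

up to logarithms and polynomial factors in the horizon and the coverage coefficient. The lower bound applies once the horizon is logarithmic in $K$. It needs no adversary, only an annotator who forecasts outcomes under the logging policy. Accurate but untrusted annotations therefore reduce the sample size needed for a root-$n$ interval from $K^2$ to $K^{3/2}$. If the annotator also reports where the new policy goes, the requirement falls to $K$, and validity no longer needs a coverage assumption. No form of untrusted annotation or interaction can lower it further.

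## 1 Introduction

Before a learned treatment policy is deployed, its value must be assessed from data collected under existing practice. Tang and Wiens [1] proposed to strengthen this assessment with *counterfactual annotations*, which are expert forecasts of the return after an action that was not taken. Their sequential estimator is unbiased if the forecasts match the Q-function of the new policy. They also note that an expert is more likely to forecast what would happen under usual care.

An evaluator rarely knows which kind of annotator they have. Later work guards against annotation error through doubly robust corrections, both in bandits [2, 4] and for synthetic trajectories [3]. These corrections rely on importance ratios, whose products can grow exponentially with the horizon. They leave open whether annotations of unknown quality can justify conclusions that no analysis of the logged data alone could justify.

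In this work, we answer that question for tabular problems. We require an interval to be valid for every annotator, and we determine how short it can be when the annotator happens to be good. Table 1 shows the answer for an accurate annotator, and Theorems 1 and 2 cover every level of error.

| Untrusted information | Optimal length, beyond $n^{-1/2}$ | $n$ for a fixed accuracy | $n$ for the root-$n$ rate |
|---|---|---|---|
| None | $K/n$ | $K$ | $K^2$ |
| Value annotations | $\min\{K^{1/2}n^{-3/4},\ K^{3/4}/n\}$ | $K^{2/3}$ | $K^{3/2}$ |
| Values and occupancies | $K^{1/2}/n$ | $K^{1/2}$ | $K$ |
| Any interactive protocol | $K^{1/2}/n$ | $K^{1/2}$ | $K$ |

*Table 1: Rates up to logarithms and polynomial factors in horizon and coverage. Lengths are capped at 1. The lower bounds use two actions and a horizon of order $\log K$.*

## 2 Problem Setup

We consider a Markov decision process (MDP) with $S$ states, $A$ actions and horizon $T$. Transitions and rewards are unknown and may depend on time. We write $x=(s,a)$ and $K=SA$. The goal is the value $v$ of a known evaluation policy $\pi_e$. Rewards and the Q-functions $Q_t$ of $\pi_e$ take values in $[0,1]$, as they do when rewards are nonnegative and the total return is at most 1.

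The data are $n$ independent trajectories $(x_t^i,r_t^i)_{t\le T}$ from a behavior policy $\pi_b$, which need not be known. Let $\mu_t$ and $d_t$ be the laws of $x_t$ under $\pi_b$ and $\pi_e$. Let $P_t(\cdot\mid x)$ be the law of the next pair when the next action is drawn from $\pi_e$. We write $\langle\nu,f\rangle=\sum_x\nu(x)f(x)$.

**Assumption 1** (Coverage). $d_t(x)\le C\mu_t(x)$ for all $t,x$, where $C\ge1$ is known.

**Annotations.** As in [1], a query $(t,x)$ returns a fresh draw $g_t(x)$ from a distribution $G_t(x)$, independently of the data. We take $G_t(x)$ to be supported on $[0,1]$ and denote its mean by $q_t(x)$. The *annotation error* is

$$\eta=\max_{t,x}|q_t(x)-Q_t(x)|.$$

Perfect annotation in the sense of [1] is the case $\eta=0$. We assume nothing about $\eta$.

The Bellman residual of the annotations is $\delta_t=\bar r_t+P_tq_{t+1}-q_t$, where $\bar r_t$ is the mean reward and $q_{T+1}=0$. It satisfies $|\delta_t|\le2\eta\le 2$, and telescoping gives

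$$v=\langle d_1,q_1\rangle+\sum_{t=1}^T\langle d_t,\delta_t\rangle.\tag{1}$$

**Definition 1** (Honest interval). An interval $I$, computed from the data and annotations, is *honest* at level $\alpha$ if $\Pr(v\in I)\ge1-\alpha$ for every MDP and behavior policy satisfying Assumption 1, and for every $G$.

## 3 Methods

### 3.1 Intuition

Averaging observed residuals cannot validate an annotator. Residuals of $+\varepsilon$ and $-\varepsilon$ may cancel under $\pi_b$ while $\pi_e$ visits only the positive ones. However, if two trajectories share the pair $x$ at step $t$, the product of their residuals has mean $\delta_t(x)^2$. Such products cannot cancel in expectation.

A heuristic count suggests the rate when $n\le K$. Rare states with error $\varepsilon$ produce about $n^2/K$ repeats, for a total signal of $\varepsilon^2n^2/K$. More common states can produce about $n$ repeats that look the same. Those contribute noise $\sqrt n$ and drift $n\eta^2$. Balancing these quantities gives $\varepsilon\approx\sqrt{K/n}\,(\eta+n^{-1/4})$.

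When $n>K$, the data can correct the annotations at most states. We then need to audit only the part of the process that the correction misses.

### 3.2 Auditing Value Annotations

For $0\le t<T$, let $y_t^i=(s_{t+1}^i,a)$, where $a$ is drawn from $\pi_e$ at $s_{t+1}^i$. Using fresh queries and $g_{T+1}=0$, form the observed residuals

$$D_t^i=r_t^i+g_{t+1}(y_t^i)-g_t(x_t^i)\in[-1,2].$$

Let $N_t(x)$ be the number of trajectories with $x_t^i=x$.

**Definition 2** (Capped estimator). Let $\kappa=4C/n$, and let $u_1$ be the empirical law of the $y_0^i$. Define recursively

$$W_t^i=\min\Big\{\frac{u_t(x_t^i)}{N_t(x_t^i)},\ \kappa\Big\},\qquad u_{t+1}(x)=\sum_iW_t^i\,\mathbf 1\{y_t^i=x\}.$$

The estimate is $\hat v=\frac1n\sum_ig_1(y_0^i)+\sum_{t,i}W_t^iD_t^i$.

The estimator routes the probability mass of $\pi_e$ through logged transitions, each of which carries at most $\kappa$. Mass that cannot be routed relies on the annotation. The audit tracks where that mass could have gone.

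**Definition 3** (Audited interval). Set

$$\ell=\lceil\log(8TK/\alpha)\rceil,\qquad \Lambda=24T\ell,\qquad M=\min\{n,\,50T^2\ell K\},\qquad b_1\equiv\Lambda.$$

For $t=1,\dots,T$:

1. At each $x$, *mark* the first $m_t(x)=\min\{N_t(x),\lceil b_t(x)\rceil\}$ visits in index order.
2. Split the marked visits at each $x$ into $\lfloor m_t(x)/2\rfloor$ disjoint couples, again in index order. Let $U_t$ be the sum of $D_t^iD_t^j$ over all couples, and set $\bar Z_t=(U_t)_++3\sqrt{M\ell}+\ell$.
3. If $t<T$, let $J_t(x)$ count the marked visits with $y_t^i=x$, and set $b_{t+1}(x)=\Lambda+(1+1/T)J_t(x)$.

Return $[\hat v-R,\hat v+R]\cap[0,1]$, where

$$R=32CT^2\sqrt{\frac\ell n}+\frac{125\,CT\ell}{n}\sum_{t=1}^T\sqrt{K\bar Z_t}.$$

The procedure uses $2nT$ annotations and runs in polynomial time. It uses neither $\eta$ nor $\pi_b$.

### 3.3 Auditing Certificates

We also consider an annotator who supplies a *certificate*. Besides $G$, it contains claimed occupancies $\tilde d_t$ and claimed ratios $w_t(x)\in[0,C]$, fixed independently of the data. The certificate has *error at most* $\eta\le\frac12$ if its value annotations do, and if both $\tilde d_t(x)$ and $w_t(x)\mu_t(x)$ lie in $[(1-\eta)d_t(x),(1+\eta)d_t(x)]$ for all $t,x$.

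Let $h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. We use the following result, with its success probability amplified by majority vote.

**Identity tester** [17, Theorem 1]. There is an absolute constant $c_0$ with the following property. Let $p'$ be a known law on at most $2K$ points, and let $\ell'\ge1$. Given $c_0\sqrt K\ell'/\zeta^2$ samples from $p$, a test accepts if $\chi^2(p,p')\le\zeta^2/4$ and rejects if $h(p,p')\ge\zeta$. In each case it errs with probability at most $e^{-\ell'}$.

**Definition 4** (Certified interval). Set $\ell'=\lceil\log(8Tn/\alpha)\rceil$ and $n_0=\lfloor n/(4C)\rfloor$.

1. At each step $t\ge1$, select trajectory $i$ with probability $w_t(x_t^i)/C$, and retain the first $n_0$ selected. At step 0, retain the first $n_0$ trajectories.
2. Draw signs $o_t^i\in\{\pm1\}$ with conditional mean $D_t^i/2$.
3. Consider the levels $\zeta\in\{1,\frac12,\frac14,\dots\}$ with $\zeta^2\ge c_0\sqrt K\ell'/n_0$. At each level and each $t$, test the retained $(x_t^i,o_t^i)$ against $\tilde d_t\otimes\mathrm{Unif}\{\pm1\}$. Also test the $y_{t-1}^i$ retained at step $t-1$ against $\tilde d_t$.
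4. Let $\hat\zeta$ be the smallest level at which all tests accept. Let $\tilde v$ be the retained average of $g_1(y_0^i)$ plus the sum over $t$ of the retained averages of $D_t^i$.

Return $\tilde v\pm\big(40T^3\hat\zeta^2+3T\sqrt{\ell'/n_0}\big)$, intersected with $[0,1]$. If $n_0=0$, some step selects fewer than $n_0$ trajectories, or no level is accepted, return $[0,1]$.

## 4 Theoretical Analyses

Throughout, $c$ denotes a positive absolute constant that may change between statements. With $k=\min\{n,K\}$, let

$$\Psi(n,K,\eta)=\frac1{\sqrt n}+\min\Big\{1,\ \frac{\sqrt{Kk}}n\big(\eta+k^{-1/4}\big)\Big\}.$$

Complete proofs are in the appendix.

### 4.1 Optimal Length for Value Annotations

**Theorem 1** (Validity and length). *The audited interval is honest at level $\alpha$. Under Assumption 1, for every annotator with error at most $\eta$, with probability at least $1-\alpha$,*

$$|I|\le2500\,CT^3\ell^{3/2}\,\Psi(n,K,\eta).$$

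**Theorem 2** (Matching lower bound). *Let $A=2$, $S\ge2$, $T\ge2\log_2S+13$, $C\ge8$ and $\alpha\le0.1$. For every $n$, every $\eta\in[0,1]$ and every honest interval, there is an instance satisfying Assumption 1, with annotation error at most $\eta$, on which*

$$\Pr\big(|I|\ge c\,\Psi(n,K,\eta)/\log^9K\big)\ge\tfrac12.$$

*This remains true if $\pi_b$ and the reward function are known, and honesty is required only for the annotator who reports $Q^{\pi_b}$ exactly.*

*Proof sketch.* Each state has a hidden sign. The action of $\pi_e$ preserves the sign and the other action erases it. We divide the states into groups of different hidden widths. Narrow groups produce many repeats and have small residuals, while wide groups produce few repeats and have large residuals. Outside a rare event, the likelihood of a group is a low-degree polynomial in its inverse width, once the squared residual per unit width is fixed. Polynomial extrapolation then lets a mixture of narrow groups imitate a mixture of mostly wide groups exactly.

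*Remark.* A single procedure attains the optimal length for all $\eta$ at once. The annotator in Theorem 2 is the same function in all hard instances, so it carries no information. Taking $\eta=1$ in both theorems therefore gives the first row of Table 1. Taking $\eta=0$ gives the second.

### 4.2 Extensions to Richer Annotations

**Theorem 3** (Certificates). *The certified interval contains $v$ with probability at least $1-\alpha$ for every MDP, behavior policy and certificate, without Assumption 1. If the certificate has error at most $\eta$, then with probability at least $1-\alpha$,*

$$|I|\le cT^3\Big(\eta^2+\frac{C\sqrt K\,\ell'}n+\sqrt{\frac{C\ell'}n}\Big).$$

Next, consider an arbitrary protocol in which the annotator may know the MDP, see the data, and exchange any number of messages with the evaluator. The protocol specifies a truthful annotator strategy for each instance. Its interval must be valid for every strategy on every instance satisfying Assumption 1.

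**Theorem 4** (Limit of untrusted annotation). *Under the conditions on $A,S,T,C,\alpha$ in Theorem 2, every such protocol has an instance satisfying Assumption 1 on which the truthful annotator yields, with probability at least $\frac12$,*

$$|I|\ge\frac{c}{\sqrt{\log K}}\Big(\frac1{\sqrt n}+\min\Big\{1,\frac{\sqrt K}n\Big\}\Big).$$

### 4.3 Practical Implications

**Certified accuracy can be much worse than actual accuracy.** For $n\le K$, an annotator with error $\eta$ supports an interval no shorter than about $\min\{1,\eta\sqrt{K/n}\}$ in the worst case. A fixed accuracy requires about $K^{2/3}+\eta^2K$ trajectories.

**Correcting usual-care forecasts has a cost.** Tang and Wiens [1] convert $Q^{\pi_b}$ annotations using a fitted model. If $Q^{\pi_b}$ and $Q^{\pi_e}$ differ by a constant, Theorem 2 shows that any such conversion needs nearly $K$ trajectories to give a short valid interval in the worst case.

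**Occupancy forecasts are worth requesting.** They make the effect of annotation error quadratic, and they let the data check coverage. Such forecasts are more natural for a simulator or a learned model than for a clinician.

## 5 Related Work

The annotation model is from [1]. CANDOR [2] analyzes doubly robust bandit estimators with imperfect annotations, and Xiang et al. [4] allocate an annotation budget for such estimators. PERRY [3] gives valid intervals with biased synthetic trajectories. These works do not characterize the shortest valid interval, and to our knowledge Theorems 1–4 are the first such characterization for untrusted annotations in MDPs.

Our estimator combines marginalized importance sampling [5, 6], doubly robust estimation [7] and weight truncation [8]. Multiplying independent residuals is Baird's double sampling [9]. The intervals of [10, 11] obtain validity from a correctly specified function class, which we do not assume. Hidden state labels that are lost along logged trajectories underlie the offline lower bounds of Foster et al. [12] and Jia et al. [13], and our construction builds on that idea.

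Several ideas come from distribution testing. Masking rare symbols by common ones explains the exponent $2/3$ in closeness testing [14]. The cost of tolerating small errors is studied in [15], and lower bounds by polynomial duality appear in [15, 16]. Verification of distributions with an untrusted prover is studied in [18]. Limits of honest adaptation and tests of nuisance bias are treated in [19, 20]. What is specific to our problem is that errors propagate along trajectories. The marking scheme handles this in the upper bound, and the trajectory likelihood of Lemma 9 handles it in the lower bound.

## 6 Discussion & Conclusion

Annotations need not be trusted to be useful. Checking accurate value annotations takes polynomially fewer trajectories than evaluating a policy without them, and certificates achieve the largest saving that any untrusted source can offer.

The results have limits. They are tabular and worst-case, and we report no experiments. The dependence on $T$, $C$ and logarithms is not sharp, and we do not claim that the $\eta^2$ term in Theorem 3 is optimal. The upper bounds require annotators who do not see the logged outcomes. Finally, an audit cannot check forecasts for actions that are never logged, so using those forecasts still requires trust.

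## Appendix: Extended Theoretical Analyses

### A.1 Proof of Theorem 1

We may assume $n\ge2$, since otherwise $I=[0,1]$.

Let $\mathcal F_t$ be generated by the first $t$ state-action pairs of all trajectories, the annotations $g_1(y_0^i)$ used in $\hat v$, and all $y_j^i,D_j^i$ with $j<t$. The weights and marks at step $t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the variables $(y_t^i,D_t^i)$ are independent across $i$, with $y_t^i\sim P_t(\cdot\mid x_t^i)$ and $\mathbb E[D_t^i\mid\mathcal F_t]=\delta_t(x_t^i)$.

Define the routed mass $f_t=\min\{u_t,\kappa N_t\}$ and the expected lost mass $\nu_t=d_t-\mathbb Ef_t$. By (1),

$$v-\mathbb E\hat v=\sum_t\langle\nu_t,\delta_t\rangle.\tag{2}$$

**Lemma 5** (Lost mass). *Pointwise, $0\le\nu_t\le C\mu_t$, $\nu_1\le T\kappa$, and $\nu_{t+1}\le\nu_tP_t+T\kappa$.*

*Proof.* We have $\mathbb Eu_1=d_1$, $\mathbb Eu_{t+1}=(\mathbb Ef_t)P_t$ and $f_t\le u_t$. Hence $\mathbb Ef_t\le\mathbb Eu_t\le d_t$, which proves the first claim. Also,

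$$\nu_t=\nu_{t-1}P_{t-1}+\mathbb E(u_t-\kappa N_t)_+,$$

with the first term absent when $t=1$. It suffices to bound the last expectation by $T\kappa$.

Fix $t,x$ and write $\mu=\mu_t(x)$. If $\mu=0$, then $u_t(x)=0$ almost surely, so assume $\mu>0$. Let $\phi_j(x')$ be the probability under $\pi_e$ that $x_t=x$ given $x_j=x'$. Put

$$\xi_0=\langle u_1-d_1,\phi_1\rangle,\qquad \xi_j=\sum_iW_j^i\big(\phi_{j+1}(y_j^i)-\phi_j(x_j^i)\big)\quad(1\le j<t).$$

These are martingale differences, and $\langle u_{j+1},\phi_{j+1}\rangle=\langle f_j,\phi_j\rangle+\xi_j$. Since $f_j\le u_j$, we get $u_t(x)\le d_t(x)+\Xi$ with $\Xi=\sum_{j<t}\xi_j$.

The bounds $W_j^i\le\kappa$ and $0\le\phi_j\le1$ give $\mathbb E\xi_j^2\le\kappa\langle\mathbb Ef_j,\phi_j\rangle\le\kappa d_t(x)$. Likewise $\mathbb E\xi_0^2\le d_t(x)/n\le\kappa d_t(x)$. Thus $\mathbb E\Xi^2\le t\kappa C\mu$.

Using $2C\mu=\kappa n\mu/2$ and the inequality $(z-a)_+\le z^2/(4a)$ for $a>0$,

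$$
\mathbb E(u_t(x)-\kappa N_t(x))_+\le\mathbb E(\Xi-C\mu)_++\kappa\,\mathbb E\big(n\mu/2-N_t(x)\big)_+\le\frac{t\kappa}4+\frac\kappa2\le T\kappa.\qquad\square
$$

**Lemma 6** (Concentration). *With probability at least $1-2e^{-\ell}$, $|\hat v-\mathbb E\hat v|\le32CT^2\sqrt{\ell/n}$.*

*Proof.* Replace trajectory $i$, together with its auxiliary actions and annotations, and mark the new quantities by primes. Put

$$e_t=\|u_t-u_t'\|_1,\qquad a_t=\sum_{j\ne i}|W_t^j-W_t'^j|+W_t^i+W_t'^i.$$

Then $e_1\le2/n\le\kappa$ and $e_{t+1}\le a_t$.

Changing $u_t$ with the visits fixed changes the weights by at most $e_t$ in total. Removing one of $N$ visits to a pair with inflow $u$ raises the other weights there by a total of

$$\min\{u,\kappa(N-1)\}-(N-1)\min\{u/N,\kappa\}\le\kappa.$$

Adding a visit is symmetric. Hence $a_t\le e_t+4\kappa$, and so $a_t\le5t\kappa$. The estimate therefore changes by at most $1/n+2\sum_ta_t\le11\kappa T^2$. McDiarmid's inequality finishes the proof. $\square$

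We now analyze the marks. Call $x$ *light* at step $t$ if $n\mu_t(x)\le8\ell$, and *heavy* otherwise. We use the following Chernoff bound. A sum $J$ of independent or negatively associated $[0,1]$ variables with mean $\bar J$ satisfies

$$J\ge\bar J-\sqrt{2\bar J\ell}\tag{3}$$

except with probability $e^{-\ell}$.

**Lemma 7** (Marks dominate the lost mass). *Always, $\sum_xm_t(x)\le M$. With probability at least $1-3TKe^{-\ell}$, every heavy pair at every step has $m_t(x)\ge\max\{2,\nu_t(x)/\kappa\}$.*

*Proof.* The totals $M_t=\sum_xm_t(x)$ satisfy $M_t\le K(\Lambda+1)+(1+1/T)M_{t-1}$, with $M_0=0$. Hence $M_t\le2TK(\Lambda+1)\le50T^2\ell K$. Also $M_t\le n$.

Outside an event of probability $TKe^{-\ell}$, Chernoff bounds give $N_t(x)\le24\ell$ for all light pairs and $N_t(x)\ge n\mu_t(x)/2$ for all heavy pairs. Then every visit to a light pair is marked, and $m_t(x)\ge2$ at heavy pairs.

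Fix $t<T$ and a pair $y$. Among the visits with $y_t^i=y$, let $J^{\rm L}$ count all those at light pairs, and let $J^{\rm H}$ count the marked ones at heavy pairs. The first count is binomial. Given $\mathcal F_t$, the second is a sum of independent indicators. Their respective mean and conditional mean are

$$\bar J^{\rm L}=\sum_{x\text{ light}}n\mu_t(x)P_t(y\mid x),\qquad \bar J^{\rm H}=\sum_{x\text{ heavy}}m_t(x)P_t(y\mid x).$$

By (3) and $\sqrt{2\bar J\ell}\le\bar J/(T+1)+(T+1)\ell/2$, each count satisfies $\bar J\le(1+1/T)J+2T\ell$. This holds for all $t,y$ outside a further event of probability $2TKe^{-\ell}$.

Put $\omega_t=\nu_t/\kappa$, so that $\omega_t\le n\mu_t/4$. We show by induction that $\omega_t\le b_t$. Lemma 5 gives $\omega_1\le T\le\Lambda$. If $\omega_t\le b_t$, then $m_t\ge\omega_t$ at heavy pairs. Using Lemma 5 and $J^{\rm L}+J^{\rm H}=J_t(y)$,

$$\omega_{t+1}(y)\le\bar J^{\rm L}+\bar J^{\rm H}+T\le(1+1/T)J_t(y)+4T\ell+T\le b_{t+1}(y).\qquad\square$$

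*Proof of Theorem 1.* Let $Z_t=\sum_x\lfloor m_t(x)/2\rfloor\delta_t(x)^2$. Given $\mathcal F_t$, the statistic $U_t$ is a sum of at most $M/2$ independent variables in $[-2,4]$, with total mean $Z_t$. By Hoeffding's inequality, except with probability $2e^{-\ell}$,

$$|U_t-Z_t|\le3\sqrt{M\ell},\qquad\text{and hence}\qquad Z_t+\ell\le\bar Z_t.\tag{4}$$

*Heavy pairs.* By Lemma 7, Cauchy–Schwarz, and $m\le3\lfloor m/2\rfloor$ for $m\ge2$,

$$\sum_{x\text{ heavy}}\nu_t|\delta_t|\le\kappa\sum_{x\text{ heavy}}m_t|\delta_t|\le\kappa\sqrt{3MZ_t}\le\frac{49CT}n\sqrt{\ell K\bar Z_t}.$$

*Light pairs.* Let $X_t=\sum_{x\text{ light}}\delta_t(x)^2\mathbf 1\{N_t(x)\ge2\}$, so that $X_t\le Z_t$. Multinomial counts are negatively associated, and so are increasing functions of the individual counts [21]. Applying (3) to $X_t/4$ gives $\mathbb EX_t\le2X_t+8\ell\le8\bar Z_t$, except with probability $e^{-\ell}$.

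Write $\lambda_x=n\mu_t(x)$. If $\lambda_x\le1$, then $\Pr(N_t(x)=2)\ge\lambda_x^2/(4e)$. By monotonicity, $\Pr(N_t(x)\ge2)\ge\min\{1,\lambda_x^2\}/11$ in general. Thus $\lambda_x^2\le704\,\ell^2\Pr(N_t(x)\ge2)$ at light pairs, and

$$\sum_{x\text{ light}}\nu_t|\delta_t|\le\frac Cn\sqrt{K\sum_{x\text{ light}}\lambda_x^2\delta_t(x)^2}\le\frac{76\,C\ell}n\sqrt{K\bar Z_t}.$$

Together with (2) and Lemma 6, these bounds give $|\hat v-v|\le R$. The total failure probability is at most $(3TK+3T+2)e^{-\ell}\le\alpha$.

*Length.* We have $Z_t\le2M\eta^2$ and $M\le50T^2\ell k$. By (4),

$$\bar Z_t\le2M\eta^2+6\sqrt{M\ell}+\ell\le100T^2\ell\,(k\eta^2+\sqrt k).$$

Substituting into $R$ and using $|I|\le1$ proves the claim. $\square$

### A.2 Proof of Theorem 2

**Testing principle.** Suppose there are three priors $\Pi_0,\Pi_+,\Pi_-$ on instances with the same annotator. Suppose the data laws under $\Pi_\pm$ are within total variation $0.07$ of the law under $\Pi_0$. Suppose also that $\pm(v-\frac12)\ge\Delta$ with probability at least $0.99$ under $\Pi_\pm$.

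Under $\Pi_0$, an honest interval then reaches $\frac12+\Delta$ with probability at least $0.99-0.1-0.07=0.82$. The same holds for $\frac12-\Delta$. Hence $\Pr(|I|\ge2\Delta)\ge0.64$ on some instance in the support of $\Pi_0$.

**Construction.** Set

$$N_0=\lceil\log_2(100S)\rceil,\quad L=\lceil\log_2(400SN_0)\rceil,\quad H=N_0L,\quad j_0=4H^2,\quad j_1=j_0^2.$$

Then $L+1\le T$ and $j_1=O(\log^8K)$. The actions are $\{0,1\}$, $\pi_b$ is uniform, and $\pi_e$ always plays 1.

At steps $1,\dots,L$, the states are a neutral state $\bot$ and triples $(u,i,o)\in[m]\times[B]\times\{\pm1\}$, where $2mB+1\le S$. Any unused states behave like $\bot$. We call $u$ the *group* and $i$ the *index*.

Each group has a *type* $(j,\theta)$, with width $j\le B$ and bias $\theta\in[-1,1]$. Independently for each group and step, draw a uniformly random $j$-element *active set* in $[B]$ and independent uniform signs $\sigma_t(i)$. These draws are part of the instance. The hidden *label* of a state at step $t$ is $z=o\,\sigma_t(i)$. The dynamics are as follows.

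- A trajectory starts in each group with probability $1/n$, at a uniform active index and with label $+1$. Otherwise it starts in $\bot$ and stays there through step $L$.
- At steps $t<L$, it stays in its group and moves to a uniform active index. Action 1 preserves the label, and action 0 redraws it uniformly.
- After step $L$, it moves to one of two states $Y=\pm1$. The mean of $Y$ is $\theta z$, or 0 from $\bot$.
- At step $L+1$, the reward is $\mathbf 1\{Y=2a-1\}$. All other rewards are zero, and any further steps are spent in an absorbing state.

The value is

$$v=\frac12+\frac1{2n}\sum_u\theta_u.$$

At steps $t\le L$, $Q^{\pi_b}_t\equiv\frac12$, and afterwards $Q^{\pi_b}_t=Q_t$ is a fixed known function. The annotator reporting $Q^{\pi_b}$ is therefore the same in every instance. Its error is at most $\max_u|\theta_u|/2$.

Under $\pi_b$, the label is $+1$ with probability at least $\frac12$, independently of the index. Each value of $Y$ has probability at least $\frac14$. So Assumption 1 holds with $C=8$.

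Now condition on exactly $N\le N_0$ trajectories entering a given group of width $j\ge j_0$. Write $i_t^l,o_t^l,a_t^l,Y^l$ for the observations of trajectory $l$. Form a graph on $[L]\times[B]$ with an edge from $(t,i_t^l)$ to $(t+1,i_{t+1}^l)$ whenever $a_t^l=1$ and $t<L$. Let $E$ be the event that no undirected path joins layer 1 to layer $L$. This event depends only on indices and actions, whose law does not involve $\theta$.

**Lemma 8** (Connections are rare). $\Pr(E^c)\le N2^{2-L}$.

*Proof.* On $E^c$ there is a self-avoiding path with $L-1$ edges starting in layer 1. Its first edge has $N$ possible trajectories. At each later vertex, the path either continues along the same trajectory or switches to another. A switch has at most $2N$ choices of trajectory and direction, and it requires two indices to be equal.

Because the path is self-avoiding, its edges use distinct action variables and its switches use disjoint index variables. Each edge is present with probability $\frac12$, and each equality has probability $1/j$, independently. A union bound gives

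$$\Pr(E^c)\le N2^{1-L}(1+2N/j)^{L-2}\le N2^{2-L}.\qquad\square$$

Let $p_{j,\theta}$ be the law of the group's data, averaged over its active sets and signs.

**Lemma 9** (Polynomial likelihood). *For each outcome $\omega\in E$ there is a polynomial $F_\omega$, of degree at most $H$ in its first argument, such that*

$$p_{j,\theta}(\omega)=F_\omega(1/j,\ \theta^2/j)\qquad\text{for all }j_0\le j\le B,\ |\theta|\le1.$$

*If $N|\theta|\le1$, then also $|p_{j,\theta}(\omega)-p_{j,0}(\omega)|\le N^2\theta^2p_{j,0}(\omega)$.*

*Proof.* The case $N=0$ is trivial. Let $n_t$ be the number of distinct indices at step $t$. Put $\beta=1/j$ and $\Gamma=\sum_t(N-n_t)$. With $(j)_r$ denoting the falling factorial, the probability of the observed indices is

$$\prod_{t=1}^L\frac{(j)_{n_t}}{j^N(B)_{n_t}}=\beta^\Gamma\prod_{t=1}^L\frac{\prod_{r<n_t}(1-r\beta)}{(B)_{n_t}}.\tag{5}$$

This is a polynomial in $\beta$ of degree at most $L(N-1)\le H$.

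Write $z_t^l=o_t^l\sigma_t(i_t^l)$. Up to a factor depending only on $N$ and $L$, the conditional probability of the remaining observations is

$$\mathbb E_\sigma\prod_{l=1}^N\Big[(1+z_1^l)\,(1+\theta Y^lz_L^l)\prod_{t<L:\ a_t^l=1}(1+z_t^lz_{t+1}^l)\Big]=\sum_{V\subseteq[N]}\theta^{|V|}e_V.\tag{6}$$

The coefficients $e_V$ do not depend on $(j,\theta)$. Since the factors not involving $\theta$ are nonnegative, $|e_V|\le e_\emptyset$.

On $E$, a connected component that meets layer $L$ does not meet layer 1. Flipping all signs in that component preserves every factor not involving $\theta$. It negates $z_L^l$ for the trajectories ending there. Hence $e_V=0$ unless every component contains the endpoints of an even number of members of $V$.

Now join two trajectories whenever they share an index at some step, and consider the resulting classes. Step $t$ performs at most $N-n_t$ mergers, so

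$$\sum_{\text{classes}}(\text{size}-1)\le\Gamma.$$

Trajectories ending in the same component belong to the same class. If $e_V\ne0$, each class therefore contains an even number of members of $V$. A class containing $2r\ge2$ members has size minus one at least $r$. It follows that $|V|$ is even and $|V|/2\le\Gamma$.

Consequently, each nonzero term satisfies

$$\beta^\Gamma\theta^{|V|}=\beta^{\Gamma-|V|/2}(\theta^2\beta)^{|V|/2},$$

with nonnegative integer exponents. Multiplying (5) and (6) proves the first claim. The second follows from $|e_V|\le e_\emptyset$ and

$$\sum_{r\ge1}\binom N{2r}\theta^{2r}\le\cosh(N\theta)-1\le N^2\theta^2.\qquad\square$$

**Lemma 10** (Extrapolation). *If $B\ge j_1$, there are reals $c_{j_0},\dots,c_{j_1}$ with $\sum_j|c_j|\le2$ such that $F(1/B)=\sum_jc_jF(1/j)$ for every polynomial $F$ of degree at most $H$.*

*Proof.* Let $\|\cdot\|$ be the supremum norm on $[0,1/j_0]$. Every point of this interval is within $1/j_0^2$ of some $1/j$ with $j_0\le j\le j_1$. Markov's polynomial inequality gives $\|F'\|\le2H^2j_0\|F\|$. Thus

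$$\|F\|\le\max_j|F(1/j)|+\frac{2H^2}{j_0}\|F\|=\max_j|F(1/j)|+\tfrac12\|F\|.$$

Evaluation at $1/B$ therefore has norm at most 2 with respect to the maximum over this grid. The Hahn–Banach theorem supplies the coefficients. $\square$

*Proof of Theorem 2.* Since $\Psi(n,2S,\eta)\le2\Psi(n,S,\eta)$, we may work with $S$ in place of $K$. Write $k=\min\{n,S\}$, and let $\psi$ be the second term of $\Psi(n,S,\eta)$.

*The term $n^{-1/2}$.* Keep all trajectories in $\bot$, and give $Y$ mean $0$ or $\pm1/(10\sqrt n)$. The data laws are within total variation $\frac12\sqrt{e^{0.01}-1}<0.07$ of the null, on which the annotator is perfect. The testing principle gives length at least $1/(10\sqrt n)$.

*The term $\psi$.* Let $m=\min\{n,\lfloor(S-1)/(2j_1)\rfloor\}$. If $m<100$, then $n<100$ or $S\le202j_1$. Since $\psi\le\min\{1,2S/n\}$, we get $\psi=O(\sqrt{j_1/n})$, and the preceding bound suffices. So assume $m\ge100$, and set

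$$B=\Big\lfloor\frac{S-1}{2m}\Big\rfloor\ge j_1,\qquad \eta_0=\frac1{4N_0m^{1/4}},\qquad \eta'=\max\{\eta,\eta_0\},$$

$$\varepsilon=\min\Big\{1,\ \eta'\sqrt{B/j_1}\Big\},\qquad \theta_j=\varepsilon\sqrt{j/B}\quad(j_0\le j\le j_1).$$

Then $\theta_j\le\min\{1,\eta'\}$, and $\theta_j^2/j=\varepsilon^2/B$ for every $j$.

Take $c_j$ from Lemma 10, with positive and negative parts $c_j^+$ and $c_j^-$. The constant polynomial shows that $\sum_jc_j=1$. Hence $\Sigma:=\sum_jc_j^+=1+\sum_jc_j^-\le\frac32$. Draw the types of the groups independently as follows.

- Under $\Pi_\pm$, use $(B,\pm\varepsilon)$ with probability $1/\Sigma\ge\frac23$, and $(j,\pm\theta_j)$ with probability $c_j^-/\Sigma$.
- Under $\Pi_0$, use $(j,\theta_j)$ with probability $c_j^+/\Sigma$.

The allocation of trajectories to groups has the same law under all priors. Each group count is $\mathrm{Bin}(n,1/n)$, so some count exceeds $N_0$ with probability at most $m/(N_0+1)!\le0.01$. Condition on any other allocation. The data from different groups are then independent.

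By Lemmas 9 and 10, a group's laws under $\Pi_+,\Pi_-,\Pi_0$ agree *exactly* on $E$. By Lemma 8, the conditional total variation between the full data laws is at most $mN_02^{2-L}\le0.01$.

If $\eta\ge\eta_0$, every instance under $\Pi_0$ has annotation error at most $\eta$, and we use $\Pi_0$ as the null.

If $\eta<\eta_0$, we use the prior $\Pi_{00}$ obtained from $\Pi_0$ by setting all biases to zero. Its annotator is perfect. To compare the two, define for each group the law that equals its $\Pi_0$ law on $E$ and its $\Pi_{00}$ law on $E^c$. This is a probability law because both priors give $E$ the same mass. The product of these hybrid laws is within $0.01$ of the $\Pi_0$ law.

By Lemma 9, each hybrid has $\chi^2$-divergence at most $N_0^4\eta_0^4=1/(256m)$ from its $\Pi_{00}$ law. The products are therefore within total variation $\frac12\sqrt{e^{1/256}-1}<0.032$. In either case, the unconditional distance from $\Pi_\pm$ to the null is below $0.07$.

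Under $\Pi_\pm$, all biases have the same sign. At least half of the groups have bias $\pm\varepsilon$, except with probability $e^{-m/18}<0.01$. The testing principle applies with $\Delta=m\varepsilon/(4n)$ and gives length at least $m\varepsilon/(2n)$.

Finally, $m\ge k/(5j_1)$, $mB\ge S/5$ and $\eta'\ge(\eta+k^{-1/4})/(8N_0)$. Also $k/n\ge\psi/2$. Hence

$$\frac{m\varepsilon}n\ge\frac1{5j_1}\min\Big\{\frac kn,\ \frac{\eta'\sqrt{Sk}}n\Big\}\ge\frac{\psi}{40N_0j_1}.$$

Since $N_0j_1=O(\log^9K)$, taking the larger of the two lower bounds proves the theorem. $\square$

When $m=n$ and $\varepsilon=1$, this proof gives length $\frac12$. This justifies the fixed-accuracy thresholds in Table 1 and Section 4.3, up to logarithms in the sample size.

### A.3 Proof of Theorem 3

If $\langle\mu_t,w_t\rangle=0$ for some $t$, the output is $[0,1]$. Otherwise, let $\rho_t$ be the law proportional to $w_t\mu_t$. Given the selection indicators at step $t$, the retained transitions are independent with $x_t^i\sim\rho_t$. Their $y_t^i$ have law $\rho_tP_t$. We use the convention $\rho_0P_0=d_1$.

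There are at most $2Tn$ tests. Consider the event that every test behaves as guaranteed and that Hoeffding's inequality holds for each of the $T+1$ averages. Its complement has probability at most $(2Tn+2T+2)e^{-\ell'}$. On this event,

$$\Big|\tilde v-\langle d_1,q_1\rangle-\sum_t\langle\rho_t,\delta_t\rangle\Big|\le3T\sqrt{\ell'/n_0}.\tag{7}$$

*Validity.* Suppose all tests accept at level $\zeta$. Then $h(\rho_t,\tilde d_t)\le\zeta$ and $h(\rho_{t-1}P_{t-1},\tilde d_t)\le\zeta$. Markov kernels contract $h$, so induction and the triangle inequality give

$$h(d_t,\rho_t)\le2t\zeta.$$

The law of a retained $(x_t^i,o_t^i)$ is within $2\zeta$ of $\rho_t\otimes\mathrm{Unif}\{\pm1\}$. Given $x$, the sign is at total variation distance $|\delta_t(x)|/4$ from uniform. Since $h$ dominates total variation, $\langle\rho_t,\delta_t^2\rangle\le64\zeta^2$.

Put $e=\sqrt{d_t}-\sqrt{\rho_t}$, so that $d_t-\rho_t=2e\sqrt{\rho_t}+e^2$. Then

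$$|\langle d_t-\rho_t,\delta_t\rangle|\le2\|e\|_2\langle\rho_t,\delta_t^2\rangle^{1/2}+2\|e\|_2^2\le40T^2\zeta^2.$$

Together with (1) and (7), this proves validity. Assumption 1 was not used.

*Length.* Suppose the certificate has error at most $\eta\le\frac12$. We may assume $n\ge16C\ell'$, since otherwise the bound is trivial. Each trajectory is selected with probability at least $1/(2C)$. So every step selects at least $n_0$ trajectories, except with probability $Te^{-\ell'}$. The total failure probability remains below $\alpha$.

Each of $\rho_t$, $\rho_{t-1}P_{t-1}$ and $\tilde d_t$ equals $(1+O(\eta))d_t$ pointwise, and $|\delta_t|\le2\eta$. Every tested law thus has $\chi^2$-divergence $O(\eta^2)$ from its reference. All tests accept at each available level with $\zeta\ge c\eta$. If there is such a level, then $\hat\zeta^2=O(\eta^2+\sqrt K\ell'/n_0)$, which proves the bound. If there is none, the claimed bound is trivial. $\square$

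### A.4 Proof of Theorem 4

We fix a null instance and let the annotator play its truthful strategy for that instance, whichever instance generated the data. The whole transcript is then a fixed randomized function of the data, so the testing principle of Section A.2 applies. The term $n^{-1/2}$ follows from the same instances as before. It also settles the case $S=2$.

For $S\ge3$, use the construction of Section A.2 with a single group and all $B=\lfloor(S-1)/2\rfloor$ indices active. Enter this group with probability

$$p=\min\Big\{1,\ \frac{\sqrt{B/L}}{10n}\Big\}.$$

The two alternatives have types $(B,\pm1)$ and random signs, so their values are $\frac12\pm\frac p2$. In the null instance, every index, every sign $o_t$ and the outcome $Y$ are independent and uniform. All these instances satisfy Assumption 1 with $C=8$.

Consider the event that no two trajectories in the group share an index at any step, and that none plays action 1 at all of its first $L-1$ steps. On this event, the expectation in (6) factors over trajectories. Each factor equals 1, because a missing edge leaves an unpaired sign in every nonconstant term of its expansion. The data laws of both alternatives therefore agree with the null on this event.

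The complement has probability at most

$$\frac{L(np)^2}{2B}+np\,2^{1-L}\le0.01.$$

The testing principle gives $|I|\ge p$ with probability at least $\frac12$ on the null instance, where the annotator is truthful. Since $L=O(\log K)$, the theorem follows. $\square$
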